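\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Stable least squares needs order $N\log N$ i.i.d. samples]{Stable Polynomial Least Squares in Fixed Dimension Needs Order $N\log N$ I.I.D. Samples for Every Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study least squares approximation in $L^2(\rho)$ by polynomials of total degree at most $m$, where $\rho$ is any probability measure on $\R^d$ with finite moments of order $2m$. Let $N$ be the dimension of this polynomial space. For a range of Jacobi measures, Xu and Zhang showed that stability under sampling from $\rho$ requires a superlinear power of $N$ samples. A change of the sampling measure always reduces this number to $O(N\log N)$. We prove that, for fixed $d$, no further reduction in order is possible for any $\rho$. If $n\le N\log N/(C(d+\log t))^d$ points are drawn i.i.d. from any distribution on the support of $\rho$, where $t\ge1$ and $C$ is absolute, then the condition number is at least $t$ with probability at least $1-e^{-\sqrt N}$. The least squares matrix remains ill-conditioned under every reweighting of the sample. We also show that the matrix Chernoff sample size for Christoffel sampling is optimal, for large $N$ and up to a factor depending on $d$, jointly in $N$, the distortion and the failure probability. Finally, for measures on a cube that are not singular, we obtain an $L^2$ impossibility theorem: the best rate at which a stable method can recover analytic functions from i.i.d. samples is $\exp(-\Theta((n/\log n)^{1/d}))$. The main tool is a construction, for an arbitrary measure, of order $N$ polynomials concentrated on disjoint sets.
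\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $\rho$ be a Borel probability measure on $\R^d$ with support $X$ and finite moments of order $2m$. Write $\|\cdot\|$ for the norm of $L^2(X,\rho)$. Let $\PP_m$ be the space of real polynomials of total degree at most $m$, regarded as functions on $X$, and set
$$
N:=\dim\PP_m .
$$
Thus $N=\binom{m+d}{d}$ unless a nonzero polynomial of degree at most $m$ vanishes on $X$. The measure may be singular or discrete, may have unbounded support, and may change with $m$.

We wish to approximate a function $f$ from its values at points $x_1,\dots,x_n$ drawn i.i.d. from a probability measure $\sigma$ on $X$. We call $(\sigma,w)$ an \emph{admissible pair} if $w:X\to(0,\infty)$ satisfies $w\dd\sigma={\rm d}\rho$. The associated least squares approximation is
\begin{equation*}
P_m^n(f):=\mathop{\arg\min}\limits_{p\in\PP_m}\|p-f\|_{n,2},\qquad
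\|f\|_{n,2}^2:=\frac1n\sum_{i=1}^n w(x_i)|f(x_i)|^2 .
\end{equation*}
The pair $(\rho,1)$ gives plain least squares. For an orthonormal basis $\{L_j\}_{j=1}^N$ of $\PP_m$, let $\G$ be the matrix with entries $\frac1n\sum_i w(x_i)L_j(x_i)L_l(x_i)$. Following Xu and Zhang \cite{XZ}, we measure stability by the condition number
\begin{equation}\label{kappa2}
\kappa_2(P_m^n):=\sup_{\|h\|_{n,2}\ne0}\frac{\|P_m^n(h)\|}{\|h\|_{n,2}}
=\sup_{0\ne p\in\PP_m}\frac{\|p\|}{\|p\|_{n,2}}=\lambda_{\min}(\G)^{-1/2}.
\end{equation}
The equalities hold because $P_m^n$ is an orthogonal projection for $\|\cdot\|_{n,2}$; see \cite[Lemma 2.3]{XZ}. We put $\kappa_2(P_m^n)=\infty$ when $\G$ is singular.

One may also choose the weights after seeing the points, or discard some points. To cover this, let $\kappa_*=\kappa_*(x_1,\dots,x_n)$ be the infimum of $b/a$ over all $0<a\le b$ for which there are $\omega_1,\dots,\omega_n\ge0$ with
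\begin{equation}\label{MZ}
a\|p\|\le\Big(\sum_{i=1}^n\omega_i\,p(x_i)^2\Big)^{1/2}\le b\|p\|\qquad\text{for all }p\in\PP_m .
\end{equation}
This is the best condition number that reweighting can give the least squares matrix.

\subsubsection{Impact of the sampling measure on stability}
Define the reciprocal Christoffel function and the Christoffel measure by
\begin{equation}\label{Kmu}
K(x):=\sum_{j=1}^N L_j(x)^2,\qquad {\rm d}\mu:=\frac KN\dd\rho .
\end{equation}
The standard sufficient condition for stability comes from the matrix Chernoff inequality \cite{Tropp}. It is due to Cohen, Davenport and Leviatan \cite{CDL} for $w=1$, and to Hampton and Doostan \cite{HD} and Cohen and Migliorati \cite{CM} for general weights. The form below can be read from the survey \cite{Adcock}. We write $|||\cdot|||$ for the spectral norm.

\begin{theorem}[\cite{CDL,CM,Adcock}]\label{chernoff}
Let $(\sigma,w)$ be admissible and $0<\delta,\eta<1$. If
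$$
n\ge 3\,\delta^{-2}\,\Big(\sup_X wK\Big)\log\frac{2N}{\eta},
$$
then $\Pr(|||\G-\I|||>\delta)\le\eta$. For Christoffel sampling, $(\sigma,w)=(\mu,N/K)$, the supremum equals $N$.
\end{theorem}

Xu and Zhang proved that, for plain least squares with a range of Jacobi weights, the power of $m$ in this condition cannot be lowered.

\begin{theorem}[{\cite[Theorem 1.4]{XZ}}]\label{xz}
Let $d=1$ and let $\sigma=\rho$ have density proportional to $(1-x)^\alpha(1+x)^\beta$ on $[-1,1]$, where $\alpha,\beta>-1$ and $\gamma:=\max\{\alpha,\beta\}>-1/2$. Suppose that $m<n\asymp m^{1/\tau}$ with $\tau\le1$, and that $0<s<2(1+\gamma)\tau-1$. Then, for some $c>0$ and with probability $1-O(n^{-s})$,
$$
\kappa_2(P_m^n)\ge\exp(c\,n^r),\qquad r=\frac{2(1+\gamma)\tau-1-s}{1+2\gamma}.
$$
\end{theorem}

They conclude that the optimal rate is $n\asymp m^{2(1+\gamma)}$ up to a factor $\log n$. They leave aside the range $\gamma\le-1/2$ and the change of sampling measure. In both cases Theorem \ref{chernoff} gives the rate $N\log N$, so the logarithm is all that separates it from the trivial bound $n\ge N$. Points chosen deterministically or dependently can remove the logarithm \cite{BSS,DC}.

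For i.i.d. points, the logarithm is known to be necessary in two kinds of examples. The first consists of specially chosen spaces, such as piecewise constants, where sampling is a coupon collector problem; see \cite{DKM} for a recent instance. The second consists of regular settings in which well localized functions are available. On the sphere, for example, points satisfying \eqref{MZ} with bounded $b/a$ have covering radius $O(1/m)$ \cite{FM,EG}, whereas uniform random points have covering radius of order $(\log n/n)^{1/d}$ \cite{RS}. Random holes are used in the same way for bandlimited functions in \cite{BG}. Constructions of localized polynomials on other domains, such as those in \cite{KL,Huang}, assume regularity of the domain and of the density. These examples do not exclude that some other measure, perhaps a singular or a discrete one, admits a better i.i.d. scheme.

\medskip
\textbf{Question I.} \emph{In a fixed dimension $d$, is there any choice of $\rho$, of the sampling measure and of the weights for which $o(N\log N)$ i.i.d. samples make polynomial least squares stable?}

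\subsubsection{Impossibility theorem}
Platte, Trefethen and Kuijlaars \cite{PTK} proved that a stable method based on $n$ equispaced samples converges at best root-exponentially for analytic functions. Adcock, Platte and Shadrin \cite{APS} treated deterministic points distributed according to a modified Jacobi weight with $\gamma>-1/2$, and Xu and Zhang \cite[Theorem 1.5]{XZ} treated random points with the same distributions. In both cases, uniform convergence at the rate $\exp(-cn^\tau)$ with $\tau>1/(2(1+\gamma))$ forces exponential ill-conditioning.

The obstruction in these theorems is a shortage of points near an endpoint. It disappears for deterministic Chebyshev points, which allow stable geometric convergence.

\medskip
\textbf{Question II.} \emph{Does an impossibility theorem survive when the distribution of the i.i.d. samples may be chosen freely?}

\subsection{Our contribution}
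We answer Question I in the negative. We answer Question II in the affirmative, with errors and condition numbers measured in $L^2$.

\subsubsection{Answer for Question I}
Our main result is a lower bound that depends on $\rho$ and $m$ only through $N$.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\rho$ be a probability measure on $\R^d$ with finite moments of order $2m$, and let $x_1,\dots,x_n$ be i.i.d. with respect to any probability measure $\sigma$ on its support. Suppose that $t\ge1$ and
\begin{equation}\label{small}
n\le\frac{N\log N}{\big(C(d+\log t)\big)^d}.
\end{equation}
\begin{enumerate}
\item[(i)] If $(\sigma,w)$ is admissible, then with probability at least $1-e^{-\sqrt N}$ the matrix $\G$ has at least $N^{3/4}$ eigenvalues in $[0,t^{-2}]$. In particular, $\kappa_2(P_m^n)\ge t$.
\item[(ii)] With probability at least $1-e^{-\sqrt N}$, we have $\kappa_*\ge t$.
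\end{enumerate}
\end{theorem}

Solving \eqref{small} for $t$ gives the lower bound
$$
\exp\Big(\frac1C\Big(\frac{N\log N}{n}\Big)^{1/d}-d\Big)
$$
for both condition numbers, whenever this quantity is at least $1$. On the real line, a bounded ratio $n/N$ therefore forces the condition number to grow at least like a power of $N$, whatever the measure. Together with Theorem \ref{chernoff}, we obtain the optimal rate with no logarithmic gap.

\begin{corollary}\label{rate}
Let $\rho$ be as in Theorem \ref{main} and let $t\ge2$. Let $n_*$ be the least $n$ for which some admissible pair gives $\Pr(\kappa_2(P_m^n)<t)\ge1/2$. Then
$$
\frac{N\log N}{\big(C(d+\log t)\big)^d}<n_*\le\lceil12N\log(4N)\rceil .
$$
The same holds with $\kappa_*$ in place of $\kappa_2(P_m^n)$.
\end{corollary}

The dependence on $\delta$ and $\eta$ in Theorem \ref{chernoff} is also optimal for every measure.

\begin{theorem}\label{sharp}
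For each $d$ there are $c_d>0$ and $N_d$ such that the following holds. Let $\rho$ be as in Theorem \ref{main}, with $N\ge N_d$, and let $(\sigma,w)$ be any admissible pair. If $0<\delta\le1/2$, $0<\eta\le1/16$ and $\Pr(|||\G-\I|||>\delta)\le\eta$, then
$$
n\ge c_d\,\delta^{-2}N\log\frac N\eta .
$$
\end{theorem}

\begin{remark}
We mention three special cases.
\begin{enumerate}
\item[(a)] Let $\rho$ be uniform on an arbitrary finite subset of $\R^d$. Then Theorem \ref{sharp} says that, for fixed $d$, \emph{every} total degree Vandermonde matrix of large rank is a worst case for i.i.d. row sampling, up to a constant factor.
\item[(b)] A cubature rule with nonnegative weights that is exact in degree $2m$ gives $\kappa_*=1$. Under \eqref{small} with $t=2$, the sample therefore supports no such rule, with probability at least $1-e^{-\sqrt N}$.
\item[(c)] For Jacobi weights with $\gamma\le-1/2$, the orthonormal polynomials are uniformly bounded \cite[\S7.32]{Szego}, so $\sup K=O(m)$. Hence the optimal rate for plain least squares in the range left out of Theorem \ref{xz} is $m\log m$.
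\end{enumerate}
\end{remark}

\begin{remark}
Some dependence on $d$ is necessary. For $m=1$ and the Gaussian measure on $\R^d$, $O(N)$ samples suffice, with an absolute constant \cite[Theorem 5.39]{Ver}. Our constants are large, and we do not claim that the dependence on $d$ or $t$ in \eqref{small} is optimal. For plain least squares with $\gamma>-1/2$, Theorem \ref{xz} gives a larger lower bound than ours. In that case Theorem \ref{main} determines how much a change of measure can gain. All our bounds concern worst-case perturbations of the data. They do not bound from below the error for one fixed function.
\end{remark}

\subsubsection{Answer for Question II}
For a compact set $E\subset\mathbb C^d$, let $B(E)$ be the space of functions continuous on $E$ and holomorphic in its interior, with the supremum norm $\|\cdot\|_E$. An \emph{approximation procedure} is a map $\phi_n:C(X)\to L^2(X,\rho)$ that uses $f$ only through $f(x_1),\dots,f(x_n)$. It may be nonlinear and may depend on the points in any way. Its condition number is
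\begin{equation}\label{kappaphi}
\kappa_2(\phi_n):=\sup_f\lim_{\delta\to0^+}\sup_{0<\|h\|_{n,2}\le\delta}\frac{\|\phi_n(f+h)-\phi_n(f)\|}{\|h\|_{n,2}} .
\end{equation}

\begin{theorem}\label{imp}
Let $\rho$ be a probability measure on $[-1,1]^d$ that is not singular with respect to Lebesgue measure. Let $E\subset\mathbb C^d$ be a compact set containing $[-1,1]^d$ in its interior. There are $c,\lambda_0>0$, depending only on $\rho$ and $E$, such that the following holds for every admissible pair, every $\lambda\ge\lambda_0$ and every $n\le c\lambda^d\log\lambda$. With probability at least $1-\exp(-c\lambda^{d/2})$, every approximation procedure with
\begin{equation}\label{accuracy}
\|f-\phi_n(f)\|\le e^{-\lambda}\|f\|_E\qquad\text{for all }f\in B(E)
\end{equation}
satisfies
$$
\kappa_2(\phi_n)\ge\exp\Big(c\,\lambda\Big(\frac{\log\lambda}{n}\Big)^{1/d}\Big).
$$
\end{theorem}

\begin{remark}
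Take $\lambda=a(n/\log n)^{1/d}$ with $a$ a large constant. For large $n$, the theorem gives $\kappa_2(\phi_n)\ge e^{ca/2}$. So a stable method cannot converge faster than $\exp(-O((n/\log n)^{1/d}))$, even if the sampling measure changes with $n$. For $d=1$, the choice $\lambda=an$ shows that geometric convergence forces the condition number to grow at least like a power of $n$.
\end{remark}

\begin{remark}
This rate is attained. Use Christoffel sampling with $m$ a small multiple of $(n/\log n)^{1/d}$. By Theorem \ref{chernoff}, $|||\G-\I|||\le1/2$ with probability at least $1-1/n$ for large $n$. On this event $\kappa_2(P_m^n)\le\sqrt2$ and $\|1\|_{n,2}^2\le3/2$, so for every $p\in\PP_m$,
$$
\|f-P_m^n(f)\|\le\|f-p\|+\sqrt2\,\|f-p\|_{n,2}\le(1+\sqrt3)\sup_X|f-p| .
$$
Complex $f$ and $p$ are allowed here, by linearity. The truncated Chebyshev series of $f\in B(E)$ makes the right side $O(e^{-c'm})\|f\|_E$, with $c'=c'(E)>0$.
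\end{remark}

\subsection{Organization}
Section \ref{s2} collects dimension estimates and two probabilistic lemmas. Section \ref{s3} constructs localized polynomials for an arbitrary measure, which is the main step. Theorem \ref{main} and Corollary \ref{rate} are proved in Section \ref{s4}, Theorem \ref{sharp} in Section \ref{s5}, and Theorem \ref{imp} in Section \ref{s6}.

\section{Preliminaries}\label{s2}

\subsection{Notations}
Logarithms are natural. We write $|y|$ and $y\cdot z$ for the Euclidean norm and inner product, and $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(X,\rho)$. For symmetric matrices, $\preceq$ and $\prec$ refer to the positive semidefinite order.

For a nonzero subspace $U\subset\PP_m$, let $K_U$ be the sum of the squares of an orthonormal basis of $U$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{extremal}
K_U(x)=\max\{q(x)^2:q\in U,\ \|q\|=1\},\qquad x\in X.
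\end{equation}
In particular, $K_U$ does not depend on the basis, $K_U\le K$, and $K\ge1$. Also $\int K_U\dd\rho=\dim U$.

\subsection{Dimension of polynomial spaces on subsets}
For $Z\subset\R^d$, let $H_Z(m)$ be the dimension of the space of restrictions to $Z$ of polynomials of degree at most $m$. Thus $N=H_X(m)$. The first lemma uses Macaulay's classical device of standard monomials.

\begin{lemma}\label{hilbert}
For every $Z\subset\R^d$ and every integer $\ell\ge1$, we have $H_Z(m)\le\ell^d H_Z(\lfloor m/\ell\rfloor)$.
\end{lemma}

\begin{proof}
Order the monomials by total degree, and lexicographically within each degree. Call a multi-index $\alpha$ \emph{standard} if $x^\alpha$, as a function on $Z$, is not a linear combination of earlier monomials. Then $H_Z(m)$ is the number of standard multi-indices of degree at most $m$.

Multiplication by a monomial preserves the order. Hence, if $\alpha'$ is not standard and $\alpha\ge\alpha'$ coordinatewise, then $\alpha$ is not standard. It follows that
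$$
\alpha\mapsto(\lfloor\alpha_1/\ell\rfloor,\dots,\lfloor\alpha_d/\ell\rfloor)
$$
sends standard multi-indices of degree at most $m$ to standard multi-indices of degree at most $\lfloor m/\ell\rfloor$. Each fiber has at most $\ell^d$ elements.
\end{proof}

\begin{lemma}\label{mass}
For every Borel set $Z\subset X$, the Christoffel measure \eqref{Kmu} satisfies $\mu(Z)\le H_Z(m)/N$.
\end{lemma}

\begin{proof}
Choose the orthonormal basis so that $N-H_Z(m)$ of its elements vanish on $Z$. Each of the others contributes at most $1$ to $\int_ZK\dd\rho$.
\end{proof}

\subsection{Two probabilistic lemmas}
The first is a case of the bounded differences inequality.

\begin{lemma}[\cite{McD}]\label{mcd}
Let $Y\ge0$ be a function of $n$ independent random variables. If changing one variable changes $Y$ by at most $1$, then
$$
\Pr\big(Y\le\tfrac12\E Y\big)\le\exp\Big(-\frac{(\E Y)^2}{2n}\Big).
$$
\end{lemma}

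The second says that a sum of nonnegative i.i.d. variables cannot concentrate much above its mean. It needs no variance bound, which matters because the weight $w$ is arbitrary.

\begin{lemma}\label{mean}
Let $S=\xi_1+\dots+\xi_n$, where the $\xi_i$ are i.i.d., nonnegative and integrable. If $n^{-1/2}\le\delta\le1/8$ and $\Pr(|S-1|>\delta)\le1/8$, then $\E S\ge1-3\delta$.
\end{lemma}

\begin{proof}
Put $\varphi(s):=\E e^{{\rm i}s\xi_1}$ and $s_0:=1/(4\delta)$, so that $2\le s_0\le\sqrt n/4$. For $0\le s\le s_0$,
$$
|\varphi(s)^ne^{-{\rm i}s}-1|\le\E|e^{{\rm i}s(S-1)}-1|\le s\delta+\tfrac28\le\tfrac12 .
$$
Thus $|\varphi|\ge2^{-1/n}$ on $[0,s_0]$, and we may write $\varphi=|\varphi|e^{{\rm i}\psi}$ with $\psi$ continuous and $\psi(0)=0$. The function $n\psi(s)-s$ is a continuous argument along a curve in the disc $|z-1|\le1/2$, so $|n\psi(s)-s|\le\pi/6$. Therefore
$$
0<\psi_0:=\frac{s_0-\pi/6}{n}\le\psi(s_0)\le\frac\pi2,\qquad \psi_0^2\le\frac1{16n}.
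$$
Since $\xi_1\ge0$,
$$
\frac{s_0}{n}\,\E S\ge\E\sin(s_0\xi_1)=|\varphi(s_0)|\sin\psi(s_0)\ge2^{-1/n}\psi_0\Big(1-\frac{\psi_0^2}6\Big).
$$
Using $1/n\le\delta/8$, we conclude that
$$
\E S\ge\Big(1-\frac{\log2}n\Big)\Big(1-\frac{2\pi\delta}3\Big)\Big(1-\frac1{96n}\Big)\ge1-\frac{2\pi\delta}3-\frac1n\ge1-3\delta . \qedhere
$$
\end{proof}

\section{Localized polynomials for an arbitrary measure}\label{s3}

\subsection{Polynomials concentrated on disjoint sets}
The following deterministic lemma finds a coupon collector problem inside every polynomial space.

\begin{lemma}\label{local}
Let $\rho$ be a probability measure on $\R^d$ with support $X$ and finite moments of order $2m$. For an integer $k\ge1$, set
\begin{equation}\label{Jeps}
J:=\Big\lceil\frac{N}{16(8k)^d}\Big\rceil,\qquad\eps:=2^{(d+1)/2}\Big(\frac34\Big)^k .
\end{equation}
There are pairwise disjoint Borel sets $A_1,\dots,A_J\subset X$ and polynomials $p_j,q_j\in\PP_m$ with $\|p_j\|=\|q_j\|=1$ such that
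\begin{equation}\label{pointwise}
|p_j(x)|\le\eps\,|q_j(x)|\qquad\text{for all }x\in X\setminus A_j,\quad j=1,\dots,J.
\end{equation}
In particular,
\begin{equation}\label{tail}
\int_{X\setminus A_j}p_j^2\dd\rho\le\eps^2 .
\end{equation}
\end{lemma}

The usual way to localize is to multiply a reproducing kernel of lower degree by a needle polynomial that is small outside a Euclidean ball; see, for example, \cite{KL}. For a general measure, Euclidean balls need not have a suitable size or shape. We instead use balls for the angle between the images of points under a polynomial map, normalized so that all these balls have small Christoffel measure. The resulting needles are rational functions. They share one denominator, so we can absorb it into a single subspace $U\subset\PP_m$. A dimension count shows that $K_U$ is comparable to $K$ on a fixed fraction of the Christoffel measure. This takes the place of pointwise estimates for Christoffel functions.

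\subsection{The proof of Lemma \ref{local}}
The normalization is a one-sided version of radial isotropic position, studied by Tyler \cite{Tyler}, Barthe \cite{Barthe} and Forster \cite{Forster}. Normalized projective embeddings were used to construct test functions for eigenvalue bounds by Bourguignon, Li and Yau \cite{BLY}. We prove the version we need by the standard variational argument.

\begin{lemma}\label{forster}
Let $\nu$ be a probability measure on the unit sphere of $\R^M$, and let $T>0$. Suppose that $\nu(W)\le\dim W/T$ for every linear subspace $W$. Then there is an invertible matrix $\B$ such that
$$
\int\frac{(\B y\cdot z)^2}{|\B y|^2}\dd\nu(y)\le\frac2T\qquad\text{whenever }|z|=1 .
$$
\end{lemma}

\begin{proof}
On the symmetric matrices with $0\prec\Q\preceq\I$, consider the continuous function
$$
F(\Q):=\frac T2\int\log(y\cdot\Q y)\dd\nu(y)-\log\det\Q .
$$
We first show that $F$ attains its minimum. Since $F(\I)=0$, it suffices to show that $\lambda_{\min}(\Q)$ is bounded away from zero on $\{F\le0\}$.

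Suppose not. Then there are matrices $\Q_i$ with $F(\Q_i)\le0$ and eigenvalues $e^{-t_{i,j}}$, where $0\le t_{i,1}\le\dots\le t_{i,M}$ and $t_{i,M}\to\infty$. Pass to a subsequence along which the corresponding orthonormal eigenbases converge to a basis $z_1,\dots,z_M$, and $t_{i,j}/t_{i,M}\to s_j$. With $s_0:=0$, we have $s_0\le s_1\le\dots\le s_M=1$.

Let $W_j:=\operatorname{span}\{z_j,\dots,z_M\}$. For a unit vector $y$, let $l$ be the largest index with $y\in W_l$. Then $y\cdot z_l\ne0$, and keeping only the $l$-th term in the spectral expansion of $y\cdot\Q_iy$ gives
$$
\liminf_{i\to\infty}\frac{\log(y\cdot\Q_iy)}{t_{i,M}}\ge-s_l=-\sum_{j=1}^M(s_j-s_{j-1})\one_{W_j}(y).
$$
The quotients on the left are at least $-1$, so Fatou's lemma applies. Also,
$$
\frac{-\log\det\Q_i}{t_{i,M}}\longrightarrow\sum_{j=1}^Ms_j=\sum_{j=1}^M(s_j-s_{j-1})\dim W_j .
$$
Hence
$$
\liminf_{i\to\infty}\frac{F(\Q_i)}{t_{i,M}}\ge\sum_{j=1}^M(s_j-s_{j-1})\Big(\dim W_j-\frac T2\nu(W_j)\Big)\ge\frac12,
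$$
a contradiction.

Let $\Q$ be a minimizer and $\B:=\Q^{1/2}$. For $|z|=1$ and $0<s<1$, the matrix $\Q':=\B(\I-szz^\top)\B$ satisfies $0\prec\Q'\preceq\I$. Therefore
$$
0\le F(\Q')-F(\Q)=\frac T2\int\log\Big(1-s\frac{(\B y\cdot z)^2}{|\B y|^2}\Big)\dd\nu(y)-\log(1-s).
$$
Apply $\log(1-a)\le-a$ inside the integral, divide by $s$, and let $s\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
Set $D:=\lfloor m/(4k)\rfloor$ and $T:=N/(4k)^d$.

\textbf{Step 1: a distance whose balls have small Christoffel measure.}
Let $v(x)\in\R^M$ be the vector of all monomials of degree at most $D$. It never vanishes, since one entry is $1$. For a subspace $W\subset\R^M$, let $Z:=\{x\in X:v(x)\in W\}$. Every polynomial of degree at most $D$ has the form $z\cdot v(x)$, and it vanishes on $Z$ if $z\perp W$. Thus $H_Z(D)\le\dim W$. By Lemmas \ref{mass} and \ref{hilbert},
$$
\mu(Z)\le\frac{H_Z(m)}N\le\frac{(4k)^dH_Z(D)}N\le\frac{\dim W}T .
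$$
So Lemma \ref{forster} applies to the image of $\mu$ under $x\mapsto v(x)/|v(x)|$. With the resulting matrix $\B$, define
$$
r(x):=|\B v(x)|^2,\qquad u(x):=\frac{\B v(x)}{|\B v(x)|},\qquad\theta(x,a):=\arccos|u(x)\cdot u(a)| .
$$
Here $r$ is a strictly positive polynomial of degree at most $2D$. The function $\theta$ is an angle between lines, so it satisfies the triangle inequality. For each $a\in X$, we have $\int\cos^2\theta(x,a)\dd\mu(x)\le2/T$. Markov's inequality gives
\begin{equation}\label{ball}
\mu\{x\in X:\theta(x,a)<\pi/3\}\le8/T .
\end{equation}

\textbf{Step 2: a large subspace divisible by $r^k$.}
Since $2kD\le m/2$, the space
$$
U:=\{r^kg:g\in\PP_{\lfloor m/2\rfloor}\}
$$
is contained in $\PP_m$. As $r>0$, Lemma \ref{hilbert} gives $\dim U=H_X(\lfloor m/2\rfloor)\ge2^{-d}N$. Let
$$
X_0:=\{a\in X:K_U(a)\ge2^{-d-1}K(a)\}.
$$
Bounding $K_U$ by $K$ on $X_0$ and by $2^{-d-1}K$ elsewhere, we get
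$$
2^{-d}N\le\int K_U\dd\rho\le N\mu(X_0)+2^{-d-1}N .
$$
Therefore
\begin{equation}\label{good}
\mu(X_0)\ge2^{-d-1}.
\end{equation}

\textbf{Step 3: a localized polynomial at each point of $X_0$.}
Fix $a\in X_0$. By \eqref{extremal}, there is $q_a=r^kg_a\in U$ with $\|q_a\|=1$ and $q_a(a)^2=K_U(a)$. Put
$$
\tilde p_a(x):=g_a(x)\big(\B v(x)\cdot u(a)\big)^{2k}=q_a(x)\cos^{2k}\theta(x,a).
$$
The first expression shows that $\tilde p_a\in\PP_m$. The second shows that $\tilde p_a(a)=q_a(a)$. Applying \eqref{extremal} to the whole space $\PP_m$, we obtain
$$
K(a)\|\tilde p_a\|^2\ge\tilde p_a(a)^2=K_U(a)\ge2^{-d-1}K(a).
$$
Thus $\|\tilde p_a\|\ge2^{-(d+1)/2}$. Since $\cos^2(\pi/6)=3/4$, the polynomial $p_a:=\tilde p_a/\|\tilde p_a\|$ satisfies
\begin{equation}\label{decay}
|p_a(x)|\le\eps\,|q_a(x)|\qquad\text{whenever }\theta(x,a)\ge\pi/6 .
\end{equation}

\textbf{Step 4: separated centers.}
Choose $a_1,a_2,\dots\in X_0$ successively, each at $\theta$-distance at least $\pi/3$ from the earlier ones. By \eqref{ball} and \eqref{good}, after $j$ choices a further choice is possible whenever $8j/T<2^{-d-1}$, that is, whenever $j<N/(16(8k)^d)$. So we can choose $J$ centers. The sets
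$$
A_j:=\{x\in X:\theta(x,a_j)<\pi/6\}
$$
are disjoint by the triangle inequality. With $p_j:=p_{a_j}$ and $q_j:=q_{a_j}$, \eqref{decay} is \eqref{pointwise}. Squaring and integrating gives \eqref{tail}.
\end{proof}

\section{The proof of Theorem \ref{main} and Corollary \ref{rate}}\label{s4}

Given the sets of Lemma \ref{local} and a sampling measure $\sigma$, let
$$
\mathcal I:=\{j:\sigma(A_j)\le2/J\}.
$$
The sets are disjoint, so $|\mathcal I|\ge J/2$. We call $A_j$ \emph{empty} if it contains no sampling point.

\begin{lemma}\label{empty}
Suppose that $J\ge4$ and $j\in\mathcal I$. Then $\Pr(A_j\text{ is empty})\ge e^{-3n/J}$. If $(\sigma,w)$ is admissible, then also
$$
\Pr\big(\|p_j\|_{n,2}\le2\eps\big)\ge\tfrac12e^{-3n/J}.
$$
\end{lemma}

\begin{proof}
Since $1-s\ge4^{-s}$ on $[0,1/2]$, we have $(1-2/J)^n\ge e^{-3n/J}$. This is the first claim. Conditionally on $A_j$ being empty, each point is distributed according to the normalized restriction of $\sigma$ to $X\setminus A_j$. By \eqref{tail},
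$$
\E\big(\|p_j\|_{n,2}^2\,\big|\,A_j\text{ is empty}\big)=\frac1{1-\sigma(A_j)}\int_{X\setminus A_j}p_j^2\dd\rho\le2\eps^2 .
$$
Markov's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We take $C=31000$. Since $n\ge1$, \eqref{small} implies $N\ge16$. If $n<N/2$, then the polynomials vanishing at all sampling points form a space of dimension at least $N/2\ge N^{3/4}$, and both claims hold surely. So assume $n\ge N/2$. Then \eqref{small} gives $\log N\ge C/2$.

Apply Lemma \ref{local} with
\begin{equation}\label{k}
k:=\big\lceil4\log\big(2^{(d+5)/2}t\big)\big\rceil\le10(d+\log t).
\end{equation}
Since $\log(4/3)>1/4$, we have $\eps\le1/(4t)$. Moreover, $(C(d+\log t))^d\ge384(8k)^d$. Hence \eqref{small} and \eqref{Jeps} yield
\begin{equation}\label{Jlarge}
J\ge\frac{24n}{\log N}\ge4,\qquad e^{-3n/J}\ge N^{-1/8}.
\end{equation}
Set $\Lambda:=JN^{-1/8}/36$, so that $\Lambda\ge2n/(3N^{1/8}\log N)$. Because $n\ge N/2$ and $\log N\ge C/2$,
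\begin{equation}\label{Lambda}
\frac\Lambda2\ge\frac{N^{7/8}}{6\log N}\ge N^{3/4},\qquad
\frac{\Lambda^2}{2n}\ge\frac{N^{3/4}}{9\log^2N}\ge\sqrt N .
\end{equation}

\textbf{Part (i).} Let $Y$ be the number of eigenvalues of $\G$ in $[0,16\eps^2]$, and note that $16\eps^2\le t^{-2}$. Identify coefficient vectors with polynomials. Let $\Pi$ be the orthogonal projection of $L^2(X,\rho)$ onto the span of the corresponding $Y$ eigenvectors.

The functions $e_j:=\one_{A_j}p_j/\|\one_{A_j}p_j\|$ are orthonormal in $L^2(X,\rho)$. By \eqref{tail}, $\langle e_j,p_j\rangle\ge\sqrt{1-\eps^2}$. Suppose that $\|p_j\|_{n,2}\le2\eps$. Expanding in eigenvectors gives
$$
16\eps^2\|p_j-\Pi p_j\|^2\le\|p_j\|_{n,2}^2\le4\eps^2 ,
$$
so $\|p_j-\Pi p_j\|\le1/2$. Since $\eps\le1/4$,
$$
\|\Pi e_j\|\ge\langle\Pi e_j,p_j\rangle=\langle e_j,\Pi p_j\rangle\ge\sqrt{1-\eps^2}-\tfrac12\ge\tfrac13 .
$$
Consequently,
$$
Y=\operatorname{tr}\Pi\ge\sum_{j=1}^J\|\Pi e_j\|^2\ge\frac19\,\#\{j\in\mathcal I:\|p_j\|_{n,2}\le2\eps\}.
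$$
By Lemma \ref{empty} and \eqref{Jlarge}, $\E Y\ge\frac19\cdot\frac J2\cdot\frac12N^{-1/8}=\Lambda$.

Changing one sampling point changes $Y$ by at most $1$. Indeed, the old and new matrices are both obtained from the same matrix $\G_0$ by adding a positive semidefinite matrix of rank one. If $Y_0$ is the count for $\G_0$, then both counts lie in $\{Y_0-1,Y_0\}$ by eigenvalue interlacing. Lemma \ref{mcd} and \eqref{Lambda} now give $\Pr(Y\le N^{3/4})\le e^{-\sqrt N}$. With \eqref{kappa2}, this proves (i).

\textbf{Part (ii).} Let $Y'$ be the number of empty sets $A_j$. Changing one point changes $Y'$ by at most $1$, and $\E Y'\ge JN^{-1/8}/2\ge\Lambda$. By Lemma \ref{mcd} and \eqref{Lambda}, some $A_j$ is empty with probability at least $1-e^{-\sqrt N}$.

For that $j$, \eqref{pointwise} holds at every sampling point. Any weights satisfying \eqref{MZ} therefore give
$$
a\le\Big(\sum_i\omega_i\,p_j(x_i)^2\Big)^{1/2}\le\eps\Big(\sum_i\omega_i\,q_j(x_i)^2\Big)^{1/2}\le\eps b .
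$$
Thus $\kappa_*\ge1/\eps\ge t$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rate}]
The lower bound follows from Theorem \ref{main}, since $e^{-\sqrt N}<1/2$. For the upper bound, apply Theorem \ref{chernoff} to Christoffel sampling with $\delta=\eta=1/2$. When $|||\G-\I|||\le1/2$, we have $\kappa_2(P_m^n)\le\sqrt2$ and $\kappa_*\le\sqrt3$.
\end{proof}

\section{The proof of Theorem \ref{sharp}}\label{s5}

For small $\delta$, a set $A_j$ need not be empty to spoil the estimate $|||\G-\I|||\le\delta$. It is enough that it receives slightly too few points. We lower the sampling density on one randomly chosen $A_j$, and show that a small sample cannot detect the change. The comparison uses the second moment method for mixtures from hypothesis testing \cite{IS}.

\begin{proof}[Proof of Theorem \ref{sharp}]
Apply Lemma \ref{local} with $k$ given by \eqref{k} for $t=1$. Then $\eps\le1/4$ and $J\ge N/(16(80d)^d)$. Choose $N_d\ge64$ so that $J\ge512\sqrt N$ whenever $N\ge N_d$. Since $\G$ is invertible with positive probability, $n\ge N\ge64$.

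\textbf{Case i: $1/8<\delta\le1/2$.}
Here $\Pr(\lambda_{\min}(\G)\le1/4)\le\eta\le1/16$. Theorem \ref{main} with $t=2$ gives
$$
n>\frac{N\log N}{(C(d+\log2))^d}.
$$
The event $\|p_j\|_{n,2}\le2\eps$ implies $\lambda_{\min}(\G)\le1/4$. So Lemma \ref{empty} gives $\eta\ge\frac12e^{-3n/J}$, and hence
$$
n\ge\frac J3\log\frac1{2\eta}\ge\frac J4\log\frac1\eta .
$$
Averaging the two bounds proves the claim, because $\delta^{-2}<64$.

\textbf{Case ii: $\delta\le1/8$.}
Put $\delta_1:=\max\{\delta,n^{-1/2}\}\le1/8$. Let $\Omega\subset X^n$ be the set of samples for which $|||\G-\I|||>\delta_1$, so that $\Pr(\Omega)\le\eta$. For $j\in\mathcal I$, define
$$
f_j:=1-8\delta_1\big(\one_{A_j}-\sigma(A_j)\big).
$$
This is a probability density with respect to $\sigma$. Let $\Pr_j$ and $\E_j$ refer to i.i.d. sampling from $f_j\dd\sigma$, with the weight $w$ unchanged. By \eqref{tail},
$$
\E_j\|p_j\|_{n,2}^2=\int p_j^2f_j\dd\rho\le1-8\delta_1\Big(1-\eps^2-\frac2J\Big)\le1-4\delta_1 .
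$$
Outside $\Omega$, we have $\big|\|p_j\|_{n,2}^2-1\big|\le\delta_1$. Lemma \ref{mean}, applied to $S=\|p_j\|_{n,2}^2$, therefore forces $\Pr_j(\Omega)>1/8$.

Now return to sampling from $\sigma$, and consider
$$
R:=\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\prod_{i=1}^nf_j(x_i).
$$
We have $\E R=1$ and $\E(R\one_\Omega)>1/8$. Since the sets $A_j$ are disjoint,
$$
0\le\int f_jf_l\dd\sigma=1-64\delta_1^2\,\sigma(A_j)\sigma(A_l)\le1\quad(j\ne l),\qquad
\int f_j^2\dd\sigma\le1+\frac{128\delta_1^2}J .
$$
It follows that
$$
\E(R-1)^2=\frac1{|\mathcal I|^2}\sum_{j,l\in\mathcal I}\Big(\int f_jf_l\dd\sigma\Big)^n-1\le\frac2J\exp\Big(\frac{128n\delta_1^2}J\Big).
$$
On the other hand, the Cauchy--Schwarz inequality gives
$$
\frac1{16}\le\frac18-\eta\le\E\big((R-1)\one_\Omega\big)\le\sqrt{\eta\,\E(R-1)^2}.
$$
Combining the last two displays,
$$
n\delta_1^2\ge\frac J{128}\log\frac J{512\,\eta}\ge\frac J{256}\log\frac N\eta .
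$$
The right side exceeds $1$, so $\delta_1>n^{-1/2}$ and thus $\delta_1=\delta$. The lower bound on $J$ completes the proof.
\end{proof}

\section{The proof of Theorem \ref{imp}}\label{s6}

We test the procedure on polynomials, as in \cite{PTK,APS,XZ}. We use the Remez inequality of Brudnyi and Ganzburg \cite{BrG} in the following form. If $Z\subset[-1,1]^d$ has Lebesgue measure $|Z|>0$ and $p$ is a real polynomial of degree at most $m$, then
\begin{equation}\label{remez}
\sup_{[-1,1]^d}|p|\le\Big(\frac{4d\,2^d}{|Z|}\Big)^m\sup_Z|p| .
\end{equation}

\begin{proof}[Proof of Theorem \ref{imp}]
Since $\rho$ is not singular, there are $a>0$ and a Borel set $Z_0\subset X$ with $|Z_0|>0$ on which ${\rm d}\rho\ge a\dd x$. In particular, $N=\binom{m+d}d$ for every $m$. By Markov's inequality, each $p\in\PP_m$ satisfies $p^2\le2\|p\|^2/(a|Z_0|)$ on a subset of $Z_0$ of measure at least $|Z_0|/2$. Hence \eqref{remez} bounds $p$ on the cube.

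The set $E$ lies in a product of Bernstein ellipses with some parameter $\varrho>1$. Bernstein's inequality, applied in each variable, gives $\|p\|_E\le\varrho^{dm}\sup_{[-1,1]^d}|p|$. So there is $b=b(\rho,E)>0$ such that
\begin{equation}\label{growth}
\|p\|_E\le\tfrac12e^{bm}\|p\|\qquad\text{for all }m\ge1,\ p\in\PP_m .
\end{equation}

Choose $m:=\lfloor\lambda/b\rfloor$, so that $N\ge(m+1)^d/d!\ge\lambda^d/(b^d\,d!)$. For $\lambda_0$ large enough, we have $m\ge1$ and $N\log N\ge c_1^d\lambda^d\log\lambda$, where $c_1=c_1(\rho,E)>0$. Put $y:=\lambda(\log\lambda/n)^{1/d}$. The assumption on $n$ says that $y\ge c^{-1/d}$. Define $t$ by
$$
\log t:=\frac1C\Big(\frac{N\log N}n\Big)^{1/d}-d .
$$
If $c$ is small enough in terms of $\rho$ and $E$, then
$$
\log t\ge\frac{c_1y}C-d\ge cy+\log2,\qquad\sqrt N\ge c\lambda^{d/2}.
$$
Condition \eqref{small} holds with equality. By Theorem \ref{main}(i), with probability at least $1-\exp(-c\lambda^{d/2})$ there is $p\in\PP_m$ with
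$$
0<\|p\|_{n,2}\le\|p\|/t .
$$
If $\G$ is invertible, take an eigenvector for its smallest eigenvalue. If $\G$ is singular, add a small constant to a nonzero polynomial that vanishes on the sample.

On this event, let $\phi_n$ be any procedure satisfying \eqref{accuracy}. Then $\phi_n(0)=0$. For every $s>0$, \eqref{accuracy} and \eqref{growth} give
$$
\|\phi_n(sp)\|\ge s\|p\|-e^{-\lambda}s\|p\|_E\ge\tfrac12s\|p\| .
$$
Take $f=0$ and $h=sp$ in \eqref{kappaphi}, and let $s\to0$. We obtain
$$
\kappa_2(\phi_n)\ge\frac{\|p\|}{2\|p\|_{n,2}}\ge\frac t2\ge e^{cy}. \qedhere
$$
\end{proof}

\end{document}
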